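\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Exact observability identity and the Nyquist time\\ for the Schr\"odinger equation in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sampling theorem, with no band limitation and no remainder, for the free Schr\"odinger equation in $\R^2$. The lattice $\Z^2/N$ has arbitrarily small perturbations with the following property: for every $T>1/(2N^2)$, each $L^2$ solution is recovered exactly and stably from its values at these fixed points during $[0,T]$. The threshold is sharp. A separated planar set of lower density $D$ can be observable in time $T$ only if $2TD\ge1$, and in dimensions $d\ge3$ no separated set is observable in any time. The critical time $T=1/(2N^2)$ is not decided. As applications, we obtain exact controllability by Dirac masses and, for the planar heat equation, an asymptotic observability identity from one fixed set of points, with arbitrarily small remainder and polynomial cost.
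\end{abstract}

\noindent\textbf{Keywords.} Schr\"odinger equation, heat equation, sampling theorem, observability, controllability

\medskip
\noindent\textbf{Mathematics Subject Classification (2020).} 93B07, 35Q41, 94A20, 60B20

\section{Introduction}

The Shannon--Whittaker theorem recovers a band-limited function from its values on a lattice, and Landau's theorem \cite{Landau} bounds from below the density of any set that allows a stable recovery. G.~Wang, M.~Wang and Y.~Zhang \cite{WWZ} replaced band limitation by an evolution equation. They showed that if $u$ solves the heat equation in $\R^d$, then $u(T,\cdot)$ is the Shannon series of the samples $u(T,n/N)$, up to a remainder of norm at most
$C(1+(TN^2)^{-d/4})e^{-TN^2}\|u(0,\cdot)\|$.
This remainder cannot be removed \cite{WWZ,WZZ}, and a smaller tolerance requires a finer lattice.

It is natural to ask whether a fixed separated set of points, watched for a bounded time, can determine every $L^2$ solution of an evolution equation exactly and stably, and what density this takes. We answer the question in dimensions $d\ge2$, apart from the critical case, for
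\begin{equation}\label{eq:S}
i\partial_tu+\Delta u=0\quad\text{in }\R\times\R^d,\qquad u(0,\cdot)=f\in L^2(\R^d).
\end{equation}

We write $\|\cdot\|$ for $L^2$ norms and operator norms, $|\cdot|$ for Euclidean and $\ell^2$ norms, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The \emph{energies} of $f$ are the numbers $|\xi|^2$ with $\xi\in\operatorname{supp}\hat f$. A set $\Lambda\subset\R^d$ is \emph{separated} if the distances between its points are bounded below. Its lower density is
$D^-(\Lambda)=\liminf_{R\to\infty}\inf_Q R^{-d}\#(\Lambda\cap Q)$, where $Q$ runs over the cubes of side $R$. For separated $\Lambda$, the Sobolev embedding gives
\begin{equation}\label{eq:sob}
\sum_{\lambda\in\Lambda}\sup_{|x-\lambda|\le1}|g(x)|^2\le C\|g\|_{H^d}^2 .
\end{equation}
For a bounded interval $I$ and $f\in H^d(\R^d)$ we set
\[
O_I(f):=\int_I\sum_{\lambda\in\Lambda}|e^{it\Delta}f(\lambda)|^2\,dt .
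\]
We call $\Lambda$ \emph{observable in time $T$} if $\|f\|^2\le CO_{[0,T]}(f)$ for all such $f$.

\begin{theorem}\label{thm:main}
(i) Given $N>0$ and $\varepsilon\in(0,1/4)$, there is $\Lambda=\{\lambda_n\}_{n\in\Z^2}\subset\R^2$, with $\sup_n|\lambda_n-n/N|\le\varepsilon/N$, such that for every $T>1/(2N^2)$ there is $C>0$ with
\begin{equation}\label{eq:frame}
C^{-1}\|f\|^2\le\int_0^T\sum_{n\in\Z^2}|e^{it\Delta}f(\lambda_n)|^2\,dt\le C\|f\|^2\quad\text{for all }f\in H^2(\R^2).
\end{equation}
In particular, the traces $u(\cdot,\lambda_n)$ are defined by continuity for all $f\in L^2(\R^2)$.

\noindent(ii) For $\Lambda$ and $T$ as in (i), there are functions $f_{n,m}\in L^2(\R^2)$ such that every solution of \eqref{eq:S} satisfies
\begin{equation}\label{eq:identity}
u(T,\cdot)=\sum_{n\in\Z^2}\sum_{m\in\Z}\Big(\int_0^Tu(t,\lambda_n)e^{-2\pi imt/T}\,dt\Big)f_{n,m},
\end{equation}
with unconditional convergence in $L^2(\R^2)$.

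\noindent(iii) If a separated set $\Lambda\subset\R^2$ is observable in time $T$, then $2TD^-(\Lambda)\ge1$.

\noindent(iv) If $d\ge3$, no separated set $\Lambda\subset\R^d$ is observable in any time.
\end{theorem}

Some comments on Theorem \ref{thm:main} follow.
\begin{itemize}
\item[(a1)] The set in (i) has density $N^2$. Its minimal observability time is therefore exactly $1/(2N^2)$, and no separated set of that density does better. The reason is a Nyquist count. In the plane there are $1/(4\pi)$ states per unit area and unit energy, at every energy, while a sensor read during time $T$ supplies $T/(2\pi)$ numbers per unit energy. We do not decide the case $T=1/(2N^2)$. The construction is probabilistic and gives no value for $C$.

\item[(a2)] The perturbation is needed. The data $\sin(\pi Nx_1)\chi(x/R)$, with $\chi\in C_0^\infty$ and $R\to\infty$, show that $\Z^2/N$ is observable in no time. Independent, identically distributed perturbations fail too, since they almost surely contain arbitrarily large patches that are arbitrarily close to a translate of the lattice. We use a sum of periodic random perturbations with decreasing sizes and increasing periods.

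\item[(a3)] The closest earlier result we know is that of Haraux and Jaffard \cite{HJ}. For a bounded plate with simple spectrum, they control \emph{finite} sums of eigenfunctions from one suitable point in any time larger than half the area of the plate, and they show that this time is optimal. Their constant is the one in (a1), but spectral controllability gives no inequality such as \eqref{eq:frame}. Exact observability in $\R^2$ is known from periodic open or measurable sets \cite{Taufer,LM} and from other sets of positive measure \cite{GK}. Space-time sampling from separated sets has been studied for band-limited data \cite{AGH,UZ}. We know of no earlier separated set that is observable for \eqref{eq:S} with $d\ge2$.

\item[(a4)] The Marchenko--Pastur law \cite{MP} produces the threshold. Its relevance to waves sampled at random points was observed in \cite{SG}; see \cite{Kunisky} for the related problem of random subframes. Matrix Chernoff bounds lose a logarithm of the frequency, which \eqref{eq:frame} cannot afford. We therefore exclude outlying eigenvalues directly, in the spirit of \cite{BS} and with the usual leave-one-out resolvent identities. Parts (iii) and (iv) adapt Landau's argument.

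\item[(a5)] For the heat equation, the same set $\Lambda$ reduces the remainder below any tolerance without refining the lattice (Theorem \ref{thm:heat}). Unlike \cite{WWZ}, we observe during an interval of time.
\end{itemize}

Section 2 proves (i) and (ii), and Section 3 proves (iii) and (iv). Section 4 contains the applications. The Appendix states the known results that we use.

\section{Proof of the observability identity}

By the scaling $(t,x)\mapsto(N^2t,Nx)$, we may assume that $N=1$.

\subsection{Sums of independent projections}

\begin{proposition}\label{prop:rm}
Let $\alpha>1$ and $0<M_-\le M_+$. There are $0<a<b$, depending only on $\alpha$ and $M_\pm$, such that the following holds for every integer $r\ge1$, every $\sigma\in(0,1)$ and all $\kappa\ge\kappa_*(\alpha,M_\pm,r,\sigma)$.

Let $H$ be a Hilbert space of dimension at most $\kappa^{30}$. Let $V_j:H\to\mathbb C^r$ be at most $\kappa^{30}$ independent random operators. Set
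\[
P_j=V_j^*V_j,\quad S_j=\E P_j,\quad X=\sum_jP_j,\quad M=\sum_jS_j,\quad\gamma=\kappa^{-\sigma}.
\]
Assume that, almost surely and for all $i\ne j$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
V_jV_j^*=I,\qquad\|V_iV_j^*\|\le\gamma,\qquad\|S_j\|\le\gamma,\\
M_-\le M\le M_+,\qquad\|(M-\alpha)V_j^*\|\le\gamma .
\end{gathered}
\end{equation}
Then $a\le X\le b$ with probability at least $1-\exp(-\log^3\kappa)$.
\end{proposition}

\begin{proof}
Constants $C$, and terms $o(1)$ as $\kappa\to\infty$, may depend on $\alpha,M_\pm,r,\sigma$. Put $q=\lceil\log^4\kappa\rceil$, $R=q^5$ and $X_j=X-P_j$. Let $\pi_\alpha$ be the Marchenko--Pastur law of mean $\alpha$. It is a probability measure on $[y_-,y_+]$, where $y_\pm=(\sqrt\alpha\pm1)^2>0$. For $z>0$, its transform $m=m(z)=\int(y+z)^{-1}d\pi_\alpha(y)$ satisfies
\begin{equation}\label{eq:mp}
1/m=z+\alpha/(1+m).
\end{equation}

\medskip\noindent\emph{Step 1. For all $z\ge R$ and all $j$,}
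\begin{equation}\label{eq:iso}
\big(\E\|V_j(X_j+z)^{-1}V_j^*-m(z)I\|^q\big)^{1/q}\le C\sqrt\gamma .
\end{equation}
For a set $Z$ of indices, let $G_Z=(z+\sum_{j\notin Z}P_j)^{-1}$. Let $\theta_s$ be the largest $L^q(\mathbb P)$ norm of $\|V_iG_ZV_l^*-m\delta_{il}I\|$ over all $Z$ with $\#Z\le s$ and all $i,l\in Z$. Clearly $\theta_s\le2$.

Fix such $Z,i,l$, with $s\le q$. Let $f=V_i^*e$ and $g=V_l^*e'$, where $e,e'$ are coordinate vectors of $\mathbb C^r$. In this step, sums and maxima run over $j\notin Z$, and $\E'$ integrates out the corresponding $V_j$. Write $G=G_Z$, $G_j=G_{Z\cup\{j\}}$ and $\Gamma_j=V_jG_jV_j^*$. We have
\begin{equation}\label{eq:res}
\begin{gathered}
G_j-G=GP_jG_j=G_jP_jG,\qquad(I+\Gamma_j)V_jG=V_jG_j,\\
\sum_j|V_jGv|^2\le\|v\|^2/z\quad(v\in H).
\end{gathered}
\end{equation}
Since $\kappa^{30/q}\le2$, both $\max_j|V_jG_jg|$ and $\max_j\|\Gamma_j-m\|$ have $L^q$ norm at most $2\theta_{s+1}$.

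Let $F=\langle Gg,f\rangle$ and $F_j=\langle G_jg,f\rangle$. Then $|F-F_j|\le|V_jG_jg|\,|V_jGf|$. Lemma \ref{lem:mom}, applied conditionally on the variables indexed by $Z$, gives
\begin{equation}\label{eq:fluct}
\|F-\E'F\|_{L^q}\le Cq^2z^{-1/2}\theta_{s+1}\le Cq^{-1/2}\theta_{s+1}.
\end{equation}
To compute $\E'F$ we use
\[
zF=\langle g,f\rangle-\sum_j\langle V_jGg,V_jf\rangle,\qquad
(1+m)V_jGg=V_jG_jg+(m-\Gamma_j)V_jGg .
\]
The $\Gamma_j$ do not depend on the variables indexed by $Z$, and $\E'\sum_j|V_jf|^2\le M_+$. By Cauchy--Schwarz and \eqref{eq:res}, the terms containing $m-\Gamma_j$ thus contribute $O(\theta_{s+1})$ to $z\E'F$. By independence,
$\E'\langle V_jG_jg,V_jf\rangle=\E'\langle G_jg,S_jf\rangle$.
Replacing $G_j$ by $G$ in these terms costs at most
\[
z^{-1}\,\E'\sum_j|V_jGg|\,\|S_jf\|\le\Big(\sum_j\|S_jf\|^2\Big)^{1/2}\le(\gamma M_+)^{1/2}.
\]
Finally, \eqref{eq:hyp} gives $\sum_jS_jf=\alpha f+O(q\gamma)$ and $\langle g,f\rangle=\delta_{il}\langle e',e\rangle+O(\gamma)$. With \eqref{eq:mp} and $m\le1/z$, we obtain
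\[
|\E'F-m\delta_{il}\langle e',e\rangle|\le C(\theta_{s+1}/z+\sqrt\gamma).
\]
Together with \eqref{eq:fluct}, this shows that $\theta_s\le\frac12\theta_{s+1}+C\sqrt\gamma$ for $s\le q$. Hence $\theta_1\le C\sqrt\gamma+2^{1-q}$, which proves \eqref{eq:iso}.

\medskip\noindent\emph{Step 2. Let $\nu_j(\cdot)=\tr V_j\mathbf 1_{(\cdot)}(X_j)V_j^*$ and $\mathcal I=[3y_-/4,\,y_++1]$. On an event $\Omega$ of probability at least $1-\kappa^{31}e^{-q}$,}
\begin{equation}\label{eq:tail}
\nu_j(\R\setminus\mathcal I)\le\epsilon^2:=(r+1)e^{-c_\alpha\sqrt{\log\kappa}}\quad\text{for all }j .
\end{equation}
Let $k=2\lceil\sqrt{\log\kappa}\rceil$ and $z_l=R+l$ for $1\le l\le k$. By \eqref{eq:iso} and Markov's inequality, there is an event $\Omega$ of the stated probability on which
$|\int(y+z_l)^{-1}d\nu_j-rm(z_l)|\le C\sqrt\gamma$ for all $j$ and $l$. Consider
\[
\varphi(y)=\prod_{l=1}^k\frac{y-\alpha-1}{2\sqrt\alpha}\cdot\frac{z_l}{y+z_l}=c_\infty+\sum_{l=1}^k\frac{c_l}{y+z_l}.
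\]
The poles are at least $1$ apart, so $|c_l|\le(CR)^{2k}=\kappa^{o(1)}$. The measure $\nu_j$ has mass $r$, and $|\varphi|\le1$ on $[y_-,y_+]$. Thus $\int\varphi\,d\nu_j\le r+1$ on $\Omega$.

As $k$ is even, $\varphi\ge0$ on $[0,\infty)$. Each factor is increasing in $y\ge0$, and for large $\kappa$ its modulus at both endpoints of $\mathcal I$ exceeds a constant greater than $1$ that depends only on $\alpha$. So $\varphi\ge e^{c_\alpha k}$ on $[0,\infty)\setminus\mathcal I$, and \eqref{eq:tail} follows.

\medskip\noindent\emph{Step 3. Fix $\varrho>0$ and a Lipschitz function $h:[0,\infty)\to[0,1]$ that vanishes within distance $\varrho$ of $\mathcal I$. Put $t=\log^3\kappa$, $w=e^{th}$ and}
\[
\mathcal A^2=\E\tr Xw(X)^2,\qquad\mathcal Z^2=\E\tr Mw(X)^2 .
\]
\emph{Then, for large $\kappa$,}
\begin{equation}\label{eq:AZ}
|\mathcal A-\mathcal Z|\le(2/\varrho)\mathcal A+1 .
\end{equation}
Let $A_j=\|V_jw(X)\|_\HS$ and $B_j=\|V_jw(X_j)\|_\HS$, so that $B_j^2=\int w^2d\nu_j$. Let $\Pi_x$ and $\Pi'_y$ be the eigenprojections of $X$ and $X_j$. Set $w[x,y]=(w(x)-w(y))/(x-y)$ for $x\ne y$, and $w[x,x]=0$. Then
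\begin{equation}\label{eq:dd}
w(X)-w(X_j)=\sum_{x,y}w[x,y]\,\Pi'_yV_j^*V_j\Pi_x .
\end{equation}
We always have $|w[x,y]|\le Ct(w(x)+w(y))$, and $|w[x,y]|\le w(x)/\varrho$ when $y\in\mathcal I$. The matrices $V_j\Pi'_yV_j^*$ are nonnegative and sum to $I$. So on $\Omega$,
\[
\Big\|\sum_yw[x,y]V_j\Pi'_yV_j^*\Big\|\le w(x)/\varrho+Ct\big(\epsilon^2w(x)+\epsilon B_j\big).
\]
Apply $V_j$ to \eqref{eq:dd}, and use orthogonality in $x$ and $t\epsilon=o(1)$. This gives
\[
|A_j-B_j|\le(1/\varrho+o(1))A_j+o(1)B_j\quad\text{on }\Omega .
\]
Note that $\mathcal A^2=\E\sum_jA_j^2$, and put $\mathcal B^2=\E\sum_jB_j^2$. The complement of $\Omega$ contributes at most $r\kappa^{61}e^{2t-q}=o(1)$ to each. Therefore
\begin{equation}\label{eq:AB}
|\mathcal A-\mathcal B|\le(1/\varrho+o(1))\mathcal A+o(1)\mathcal B+o(1).
\end{equation}

Formula \eqref{eq:dd} also gives, on the whole probability space,
\[
\|w(X)-w(X_j)\|_\HS^2\le\sum_{x,y}w[x,y]^2\|V_j\Pi'_y\|_\HS^2\|V_j\Pi_x\|_\HS^2\le Ct^2(A_j^2+B_j^2).
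\]
By independence, $\mathcal B^2=\E\sum_j\|S_j^{1/2}w(X_j)\|_\HS^2$, whereas $\mathcal Z^2=\E\sum_j\|S_j^{1/2}w(X)\|_\HS^2$. Hence $|\mathcal B-\mathcal Z|\le Ct\sqrt\gamma(\mathcal A+\mathcal B)$. With \eqref{eq:AB}, this proves \eqref{eq:AZ}.

\medskip\noindent\emph{Step 4. Conclusion.}
First take $\varrho=y_-/4$. Then \eqref{eq:AZ} gives $\mathcal Z^2\le C_\alpha\mathcal A^2+2$, where $C_\alpha=2(1+2/\varrho)^2$. Let $a=\min\{y_-/4,M_-/(4C_\alpha)\}$, and take $h=1$ on $[0,a]$ and $h=0$ on $[2a,\infty)$. With $Y=\E\tr w(X)^2$, we have
\[
M_-Y\le\mathcal Z^2,\qquad\mathcal A^2\le2aY+\E\tr X\le2aY+r\kappa^{30}.
\]
So $Y\le C\kappa^{30}$, and $\mathbb P(\lambda_{\min}(X)\le a)\le C\kappa^{30}e^{-2t}$.

Next take $\varrho=4$, so that $\mathcal A^2\le8\mathcal Z^2+8$. Let $b=1+\max\{y_++5,16M_+\}$, and take $h=0$ on $[0,b-1]$ and $h=1$ on $[b,\infty)$. Now
\[
(b-1)(Y-\kappa^{30})\le\mathcal A^2\le8M_+Y+8 .
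\]
Again $Y\le C\kappa^{30}$, and $\mathbb P(\lambda_{\max}(X)\ge b)\le C\kappa^{30}e^{-2t}$.
\end{proof}

\subsection{Construction of the sampling points}

Let $\delta_0=\varepsilon/2$. Let $\delta_1\le\delta_0^4$ be the reciprocal of a large integer, to be chosen later. Set
\[
\delta_{j+1}=\delta_j^4\quad(j\ge1),\qquad\kappa_j=\delta_{j+1}^{-40},\quad L_j=\kappa_j^{10}\quad(j\ge0),\qquad\kappa_{-1}=0 .
\]
Thus $\kappa_{j+1}=\kappa_j^4$, and the integer $L_j$ divides $L_{j+1}$. Constants below depend neither on $\delta_1$ nor on $j$.

Fix a smooth probability density $p$ supported in the unit disc, and put $p_j=\delta_j^{-2}p(\cdot/\delta_j)$. Let $\omega_j(n)$, for $j\ge0$ and $n\in\Z^2/L_j\Z^2$, be independent random vectors, where $\omega_j(n)$ has density $p_j$. For $n\in\Z^2$ define
\[
\lambda_n^{(j)}=n+\sum_{0\le i\le j}\omega_i(n)\quad(j\ge-1),\qquad\lambda_n=\lim_{j\to\infty}\lambda_n^{(j)} .
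\]
Then $|\lambda_n-\lambda_n^{(j)}|\le2\delta_{j+1}$, and in particular $|\lambda_n-n|\le\varepsilon$. The randomness of level $J$ will serve the frequencies between $\kappa_{J-1}$ and $\kappa_J$.

Let
\[
\mu_j(x)=\sum_{n\in\Z^2}p_j(x-\lambda_n^{(j-1)}).
\]
The function $\mu_0$ is deterministic and $\Z^2$-periodic. For $j\ge1$, $\mu_j$ is $L_{j-1}\Z^2$-periodic. Each $\mu_j$ has mean $1$ and satisfies $\mu_j\le C\delta_j^{-2}$ and $|\nabla\mu_j|\le C\delta_j^{-3}$.

\begin{lemma}\label{lem:lines}
There is $C$ such that, with probability tending to $1$ as $\delta_1\to0$, the following holds for all $j\ge0$. The average of $\mu_{j+1}-\mu_j$ over any segment of length at least $\delta_{j+1}^{-10}$ has modulus at most $C\delta_{j+1}^{1/4}$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_{j+1}$ and condition on the levels below $j$. The conditional mean of $\mu_{j+1}$ is $\mu_j*p_{j+1}$, which differs from $\mu_j$ by at most $C\delta\delta_j^{-3}\le C\delta^{1/4}$.

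By subdivision, it suffices to treat lengths $\ell\in[\delta^{-10},2\delta^{-10}]$. Such a segment meets $O(\ell)$ of the discs $\{|x-n|\le1/4\}$, and their centres are distinct modulo $L_j$. The average of $\mu_{j+1}$ over it is thus a sum of $O(\ell)$ independent terms, each at most $C\delta^{-2}/\ell$. By Hoeffding's inequality, it deviates from its mean by more than $\delta$ with probability at most $2\exp(-c\delta^{-4})$. By periodicity and the gradient bound, it is enough to test $\delta^{-C}$ segments. Now sum over $j$.
\end{proof}

Let $\mathcal E_J$ be the event that the bound of Lemma \ref{lem:lines} holds for all $j<J$. It depends only on the levels below $J$.

Let $\T_J=\R^2/L_J\Z^2$. For a square $Q$ of $L_J\times L_J$ points of $\Z^2$ and a function $f$ on $\T_J$, put
\[
O^Q_T(f)=\int_0^T\sum_{n\in Q}|e^{it\Delta}f(\lambda_n^{(J+4)})|^2\,dt .
\]
By periodicity, there are at most $L_{J+4}^2=\kappa_J^{C}$ such forms for given $J$ and $T$.

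Condition on all levels other than $J$. The points $\lambda_n^{(J+4)}$, $n\in Q$, are then independent. The mean of $O^Q_T(f)$ is $\langle B_T(\tilde\mu)f,f\rangle$, where
\[
\langle B_T(\rho)f,f\rangle=\int_0^T\!\!\int_{\T_J}\rho\,|e^{it\Delta}f|^2\,dx\,dt
\]
and $\tilde\mu$ is the sum of the densities of these points on $\T_J$. The levels above $J$ move each bump by at most $2\delta_{J+1}$, so
\begin{equation}\label{eq:mutilde}
\|\tilde\mu-\mu_J\|_\infty\le C\delta_{J+1}\delta_J^{-3}\le C\delta_{J+1}^{1/4}.
\end{equation}

\begin{lemma}\label{lem:mean}
Let $T\ge1/2$, and let $f\in L^2(\T_J)$ have frequencies $|\xi|\ge\kappa_{J-1}/2$. On $\mathcal E_J$,
\begin{equation}\label{eq:mean1}
|\langle B_T(\tilde\mu-\mu_i)f,f\rangle|\le CT\delta_{i+1}^{1/4}\|f\|^2\qquad(0\le i\le J).
\end{equation}
Consequently, there are $c_0,c_1>0$, depending only on $\mu_0$, such that for small $\delta_1$,
\begin{equation}\label{eq:mean2}
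c_0T\|f\|^2\le\langle B_T(\tilde\mu)f,f\rangle\le c_1T\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:mutilde}, we may assume that $i<J$ and replace $\tilde\mu-\mu_i$ by $\rho=\mu_J-\mu_i$. Write $\delta=\delta_J$, so that $\kappa_{J-1}=\delta^{-40}$. The averages of $\rho$ over segments of length at least $\delta^{-10}$ are $O(\delta_{i+1}^{1/4})$. Divide $[0,T]$ into equal intervals of length $\tau\in[\delta^{29},2\delta^{29}]$. By unitarity, it suffices to prove the bound with $T$ replaced by $\tau$.

Take a real function $\vartheta\in C_0^\infty(\{|\xi|<1\})$ with $\|\vartheta\|=1$. For $\zeta\in\R^2$, let $\vartheta_\zeta$ be the Fourier multiplier with symbol $\delta^4\vartheta(\delta^4(\xi-\zeta))$. Then $\int\vartheta_\zeta^2\,d\zeta=I$. The operator $\int\vartheta_\zeta\rho\,\vartheta_\zeta\,d\zeta$ is multiplication by the convolution of $\rho$ with a fixed Schwartz probability density rescaled to width $\delta^4$. It therefore differs from $\rho$ by at most $C\delta^4\|\nabla\rho\|_\infty\le C\delta$.

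For $g=\vartheta_\zeta f$ and $0\le t\le\tau$,
\[
\|e^{it\Delta}g-e^{it|\zeta|^2}g(\cdot-2t\zeta)\|\le\tau\delta^{-8}\|g\| .
\]
If $g\ne0$, then $2\tau|\zeta|\ge\delta^{-10}$. Hence
\[
\tau^{-1}|\langle B_\tau(\rho)g,g\rangle|\le C\big(\delta_{i+1}^{1/4}+\tau\delta^{-8}\|\rho\|_\infty\big)\|g\|^2\le C\delta_{i+1}^{1/4}\|g\|^2 .
\]
Integration in $\zeta$ gives \eqref{eq:mean1}. For \eqref{eq:mean2}, take $i=0$ and apply Lemma \ref{lem:per} on $\lfloor2T\rfloor$ consecutive time intervals of length $1/2$.
\end{proof}

\subsection{Estimates on large tori}

A \emph{window of width $w$} is an interval $K=[e,e+w]$ with $e\in(w/4)\Z$. Its \emph{core} is $[e+w/4,e+3w/4]$. Every interval of length $w/4$ lies in such a core. We say that $K$ belongs to \emph{stage $J$} if it meets $[\kappa_{J-1}^2,\kappa_J^2]$. Let $H_K\subset L^2(\T_J)$ be the space of functions with energies in $K$.

We abbreviate $\kappa=\kappa_J$ and $L=L_J$. Comparing lattice points with the area of their cells gives, for every interval $K'\subset(-\infty,4\kappa^2]$,
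\begin{equation}\label{eq:count}
\#\{\xi\in(2\pi/L)\Z^2:|\xi|^2\in K'\}\le C(|K'|+\kappa^{-9})L^2 .
\end{equation}

\begin{lemma}\label{lem:narrow}
With probability tending to $1$ as $\delta_1\to0$, we have $O_1^Q(f)\ge\frac12c_0\|f\|^2$ for all $J$ and $Q$, all windows $K$ of stage $J$ and width $\delta_{J+1}$, and all $f\in H_K$.
\end{lemma}

\begin{proof}
Condition on the levels other than $J$, and assume $\mathcal E_J$. On $H_K$, the form $O_1^Q$ is a sum of independent nonnegative operators. Each has trace $L^{-2}\dim H_K\le C\delta_{J+1}$, and the mean of the sum is at least $c_0$ by \eqref{eq:mean2}. By Lemma \ref{lem:chernoff}, the probability of failure for some pair $(Q,K)$ is at most $\kappa_J^C\exp(-c/\delta_{J+1})$. Sum over $J$ and use Lemma \ref{lem:lines}.
\end{proof}

\begin{lemma}\label{lem:wide}
For each $T>1/2$ there are $a_T,b_T>0$ with the following property. Let $r\ge1$ be an integer and $W=2\pi r/T$. Almost surely on $\bigcap_J\mathcal E_J$, for all sufficiently large $J$, all $Q$ and all windows $K$ of stage $J$ and width $W$,
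\[
a_T\|f\|^2\le O_T^Q(f)\le b_T\|f\|^2\qquad(f\in H_K).
\]
\end{lemma}

It is essential that $a_T$ and $b_T$ do not depend on $W$. The other constants in the proof may depend on $T$ and $r$.

\begin{proof}
Fix a large $J\ge6$, $Q$ and $K$. Condition on the levels other than $J$, and assume $\mathcal E_J$. Let $h=T/r=2\pi/W$. Take additional independent variables $\tau_n$, uniform on $[0,h]$, and define $U_n:H_K\to\mathbb C^r$ by
\[
U_nf=\sqrt{2h}\,\Big(e^{i(\tau_n+lh)\Delta}f(\lambda_n^{(J+4)})\Big)_{0\le l<r},\qquad n\in Q .
\]
These operators are independent, and
\begin{equation}\label{eq:tauavg}
\E_\tau\sum_{n\in Q}|U_nf|^2=2O_T^Q(f).
\end{equation}
We check the hypotheses of Proposition \ref{prop:rm} with $\alpha=2T$.

\medskip\noindent\emph{Step 1. The conditions in the first line of \eqref{eq:hyp}.}
For $|t|\le T$ and $x\in[-L/2,L/2]^2$,
\begin{equation}\label{eq:kernel}
L^{-2}\sum_{|\xi|^2\in K}e^{i\xi\cdot x-it|\xi|^2}=\frac1{4\pi}\int_Ke^{-itE}\,\mathrm J_0(\sqrt E|x|)\,dE+O(\kappa^{-1}),
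\end{equation}
where $\xi\in(2\pi/L)\Z^2$ and $\mathrm J_0$ is the Bessel function. To see this, smooth $\mathbf 1_K$ at the scale $1/\kappa$. By \eqref{eq:count}, both sides change by $O(1/\kappa)$. Then apply Poisson summation. The central term is the integral. Three integrations by parts bound the term of index $k\in\Z^2\setminus\{0\}$ by $C(\kappa^2/|x+Lk|)^3$, and these bounds have sum $O(\kappa^{-1})$.

The entries of $U_nU_{n'}^*$ are $2h$ times the left side of \eqref{eq:kernel}, evaluated at differences of sampling times and of sampling points. Since $hW=2\pi$, the matrix $D=U_nU_n^*$ equals $I+O(1/\kappa)$. It is deterministic and does not depend on $n$. Set $V_n=D^{-1/2}U_n$, so that $V_nV_n^*=I$.

On $K$ we have $\sqrt E\ge\kappa^{1/4}/2$. Also $|\mathrm J_0(s)|\le s^{-1/2}$, and distinct points are at distance at least $1/2$ on the torus. Thus $\|V_nV_{n'}^*\|\le C\kappa^{-1/8}$ for $n\ne n'$. If $V_n'$ is an independent copy of $V_n$, and $\omega,\omega'$ are independent with density $p_J$, then
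\[
\|S_n\|^2\le\tr S_n^2=\E\|V_n'V_n^*\|_\HS^2\le C\kappa^{-1/4}\E|\omega-\omega'|^{-1}+C\kappa^{-2}\le C\kappa^{-1/4}\delta_J^{-1}.
\]
As $\delta_J=\kappa^{-1/160}$, we get $\|S_n\|\le\kappa^{-1/9}$.

\medskip\noindent\emph{Step 2. The conditions on $M$.}
Regard $B_T(\rho)$ as an operator on $H_K$. By \eqref{eq:tauavg} and \eqref{eq:mean2}, $M=2B_T(\tilde\mu)+O(1/\kappa)$. We may therefore take $M_-=c_0T$ and $M_+=3c_1T$.

Let $i=J-5$, so that $\delta_i=\delta_J^{1/1024}$. By \eqref{eq:mean1},
\[
\|M-2B_T(\mu_i)\|\le C\delta_J^{1/1024}.
\]
The function $\mu_i$ has period $\ell=L_{i-1}=\delta_i^{-400}\le\delta_J^{-1}$. Write $\mu_i=1+\sum_{\eta\ne0}c_\eta e^{i\eta\cdot x}$, where $\eta\in(2\pi/\ell)\Z^2$. Since $|c_\eta|\le C|\hat p(\delta_i\eta)|$,
\[
\sum_\eta|c_\eta|\le C(\ell/\delta_i)^2\le C\delta_J^{-1}.
\]
Let $v$ be a column of $V_n^*$. Its coefficients in the orthonormal basis $L^{-1}e^{i\xi\cdot x}$ are $O(1/L)$, and so are those of $e^{it\Delta}v$. Hence
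\[
\|B_T(e^{i\eta\cdot x})v\|^2\le CL^{-2}\#\{\xi:|\xi|^2\in K,\ |\xi+\eta|^2\in K\}.
\]
The points counted satisfy $|2\xi\cdot\eta+|\eta|^2|\le W$. For $\eta\ne0$, they lie in a strip of width $W/|\eta|\le C\delta_J^{-1}$. A strip of width $s$ meets a circle of radius $R$ in arcs of total angle $O(\sqrt{s/R})$, and here $R\ge c\delta_J^{-40}$. Comparing with area as in \eqref{eq:count}, we bound the right side by $C\delta_J^{39/2}$.

Since $B_T(1)=T$, it follows that $\|(B_T(\mu_i)-T)v\|\le C\delta_J^{35/4}$. Thus
\[
\|(M-2T)V_n^*\|\le C\delta_J^{1/1024}.
\]
So \eqref{eq:hyp} holds with $\sigma=10^{-6}$ for all large $J$.

\medskip\noindent\emph{Step 3. Averaging over the sampling times.}
Proposition \ref{prop:rm} gives $a\le X\le b$ outside a set of probability $\exp(-\log^3\kappa)$, where $a,b$ depend only on $T,c_0,c_1$. By Markov's inequality, except for a set of $\omega_J$ of probability $\kappa^{30}\exp(-\log^3\kappa)$, these bounds fail with $\tau$-probability at most $\kappa^{-30}$. Since always $0\le X\le L^2=\kappa^{20}$, we then have $a/2\le\E_\tau X\le b+1$. By \eqref{eq:tauavg}, the asserted inequalities hold with $a_T=a/5$ and $b_T=b+1$. There are at most $\kappa_J^C$ pairs $(Q,K)$, so the Borel--Cantelli lemma completes the proof.
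\end{proof}

\subsection{From tori to the plane}

\begin{lemma}\label{lem:transfer}
Let $K$ be a window of stage $J$ and width $w\in[\delta_{J+1},\kappa_J^2]$. Let $f\in L^2(\R^2)$ have norm $1$ and energies in the core of $K$. There are squares $Q_x$ and functions $f_x\in H_K$, $x\in\R^2$, such that
\[
\Big(\int\|f_x\|^2dx\Big)^{1/2}=1+O(\kappa_J^{-3}),\qquad
\Big(\int O_T^{Q_x}(f_x)\,dx\Big)^{1/2}=O_{[0,T]}(f)^{1/2}+O(\kappa_J^{-3}).
\]
The implied constants depend only on $T$.
\end{lemma}

\begin{proof}
Take $\chi\in C_0^\infty(\{|y|<1/4\})$ with $\|\chi\|=1$, and set $\chi_x=L^{-1}\chi((\cdot-x)/L)$. Then $\int|\chi_x(y)|^2dx=1$ for every $y$. Let $Q_x$ be a square with centre within distance $1$ of $x$. We regard functions supported in $\operatorname{supp}\chi_x$ as functions on $\T_J$. Put $u(t)=e^{it\Delta}f$. Duhamel's formula, applied to $\chi_xu$, gives for all $t\in\R$
\[
\Big(\int\|e^{it\Delta}(\chi_xf)-\chi_xu(t)\|_{H^2(\T_J)}^2dx\Big)^{1/2}\le C|t|\kappa^3/L .
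\]
Rescale and translate a fixed cutoff to obtain $\psi\in C_0^\infty(K)$ equal to $1$ on the core. Then $\psi(-\Delta)=\int\tilde\psi(s)e^{is\Delta}ds$, with $\int|\tilde\psi|\le C$ and $\int|s\tilde\psi(s)|\,ds\le C/w$. Set $f_x=\psi(-\Delta)(\chi_xf)\in H_K$. Since $\psi(-\Delta)f=f$, we obtain for $0\le t\le T$
\[
\Big(\int\|e^{it\Delta}f_x-\chi_xu(t)\|_{H^2(\T_J)}^2dx\Big)^{1/2}\le C(T+1/w)\kappa^3/L\le C_T\kappa^{-6}.
\]
At $t=0$ this is the first assertion. The bound \eqref{eq:sob} holds uniformly on the tori, so we also get the second assertion with $\lambda_n^{(J+4)}$ in place of $\lambda_n$ in $O_{[0,T]}$. By \eqref{eq:sob} applied to $\nabla u$, moving these points to $\lambda_n$ costs at most $C_T\delta_{J+5}\kappa^3$. Finally, $\delta_{J+5}\le\kappa^{-6}$.
\end{proof}

We now fix $\delta_1$ small enough. We also fix a realization for which the conclusions of Lemmas \ref{lem:lines} and \ref{lem:narrow} hold, and for which Lemma \ref{lem:wide} applies to all rational $T>1/2$ and all $r$. By Lemma \ref{lem:transfer}, after changing $a_T$ and $b_T$ by a factor $2$, the set $\Lambda=\{\lambda_n\}$ has the following two properties.
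\begin{itemize}
\item[(A)] For every $E>0$ there is $w>0$ such that $O_{[0,1]}(f)\ge\frac14c_0\|f\|^2$ whenever the energies of $f$ lie in a subinterval of $[0,E]$ of length $w$.
\item[(B)] Let $T>1/2$ be rational. For every $W\ge1$ there is $E_0$ such that
$a_T\|f\|^2\le O_{[0,T]}(f)\le b_T\|f\|^2$
whenever the energies of $f$ lie in a subinterval of $[E_0,\infty)$ of length $W$. The constants $a_T,b_T$ do not depend on $W$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main} (i) and (ii)}

For $f\in H^2(\R^2)$, let $F(t)=(e^{it\Delta}f(\lambda_n))_n\in\ell^2$. Take a real function $\phi\in C_0^\infty(0,1)$ with $\|\phi\|=1$, and write $\phi(E)=\int\tilde\phi(s)e^{-isE}ds$. For $W\ge1$ and $e\in\R$, put
\[
f_e=W^{-1/2}\phi\big((-\Delta-e)/W\big)f .
\]
The energies of $f_e$ lie in $[e,e+W]$, and $\int\|f_e\|^2de=\|f\|^2$. The samples of $e^{it\Delta}f_e$ are $W^{1/2}\int\tilde\phi(Ws)e^{ise}F(t+s)\,ds$. Plancherel's formula in $e$ therefore gives
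\begin{equation}\label{eq:glue}
\int O_I(f_e)\,de=\int_\R(\mathbf 1_I*\Theta_W)(s)\,|F(s)|^2ds,\qquad\Theta_W(s)=2\pi W|\tilde\phi(Ws)|^2 .
\end{equation}
Here $\Theta_W$ is an even Schwartz probability density, and it is positive almost everywhere.

\medskip\noindent\emph{Step 1. The upper bound.}
Take $W=1$ and $I=[0,1]$. We have $O_I(f_e)\le C\|f_e\|^2$, by (B) for $e\ge E_0$ and by \eqref{eq:sob} for $e<E_0$. The function $\mathbf 1_I*\Theta_1$ is bounded below on $I$. So \eqref{eq:glue} and time translation give
\begin{equation}\label{eq:adm}
O_I(f)\le C(1+|I|)\|f\|^2\quad\text{for every bounded interval }I .
\end{equation}

\medskip\noindent\emph{Step 2. The lower bound up to low energies.}
Let $1/2<T_1<T_2<T$ with $T_1$ rational. Let $I=[0,T_1]$, and let $I'$ be the concentric interval of length $T_2$. By \eqref{eq:adm} and the rapid decay of $\tilde\phi$, the part of the right side of \eqref{eq:glue} with $s\notin I'$ is at most $\frac12a_{T_1}\|f\|^2$, once $W$ is large. Fix such a $W$ and apply (B). With $E_1=E_0+W$ and $\Pi_E=\mathbf 1_{[0,E]}(-\Delta)$, we obtain after a time translation
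\begin{equation}\label{eq:hf}
\|f\|^2\le CO_{[0,T_2]}(f)+2\|\Pi_{E_1}f\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3. Removal of the low energies.}
Suppose that $\|f_k\|=1$ and $O_{[0,T]}(f_k)\to0$. Along a subsequence, the spectral measures of $f_k$ for $-\Delta$ converge vaguely to a measure $\nu$. By \eqref{eq:hf}, $\nu([0,E_1])\ge1/2$.

For $\psi\in C_0^\infty(0,T-T_2)$, put $g(E)=\int\psi(s)e^{-isE}ds$. Minkowski's inequality gives $O_{[0,T_2]}(g(-\Delta)f_k)\to0$, so \eqref{eq:hf} yields
\[
\int|g|^2d\nu\le2\int_{[0,E_1]}|g|^2d\nu .
\]
Apply this to the derivatives of $\psi$. We get $\int E^{2l}|g|^2d\nu\le2E_1^{2l}\sup|g|^2$ for all $l$. Hence $|g|^2\nu$ is supported in $[0,E_1]$.

Choose $\psi\ge0$ with integral $1$ and support so short that $|g|\ge1/2$ on $[0,E_1]$. Set $v_k=\Pi_{E_1+1}g(-\Delta)f_k$. Then $v_k-g(-\Delta)f_k\to0$. It follows that $\liminf\|v_k\|^2\ge1/8$ and, by \eqref{eq:adm}, that $O_{[0,T_2]}(v_k)\to0$.

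The samples $F_k(t)$ of $e^{it\Delta}v_k$ are entire $\ell^2$-valued functions, bounded by $Ce^{(E_1+1)|\operatorname{Im}t|}$. They tend to $0$ in $L^2(0,T_2;\ell^2)$. Montel's theorem, applied to $\langle F_k(\cdot),c_k\rangle$ for arbitrary unit vectors $c_k$, shows that $F_k\to0$ locally uniformly. For $\beta\in C_0^\infty(\R)$, the samples of $e^{it\Delta}\beta(-\Delta)v_k$ are the convolution of $F_k$ with a fixed Schwartz function. Therefore $O_{[0,1]}(\beta(-\Delta)v_k)\to0$. By (A), $\beta(-\Delta)v_k\to0$ whenever the support of $\beta$ is short enough. A finite partition of unity on $[0,E_1+1]$ gives $v_k\to0$, which is a contradiction. This proves (i).

\medskip\noindent\emph{Step 4. The identity.}
By (i), the sampling map extends to a bounded operator
\[
\mathcal O:L^2(\R^2)\to L^2(0,T;\ell^2(\Z^2))
\]
with a bounded left inverse $\mathcal L$. Expand $\mathcal Of$ in the orthogonal basis $e^{2\pi imt/T}\mathbf e_n$, where $\{\mathbf e_n\}$ is the standard basis of $\ell^2$. This gives \eqref{eq:identity} with $f_{n,m}=T^{-1}e^{iT\Delta}\mathcal L(e^{2\pi imt/T}\mathbf e_n)$. \qed

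\section{Necessary density}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii) and (iv)]
Let $\Lambda\subset\R^d$ be separated and observable in time $T$. Fix $\eta>0$ and put $T'=T+2\eta$. Let $v_d$ be the volume of the unit ball. We show that for all large $W$,
\begin{equation}\label{eq:landau}
\Big(\frac{(1+2\eta)T'W}{2\pi}+1\Big)D^-(\Lambda)\ge\frac{v_dW^{d/2}}{(2\pi)^d}.
\end{equation}
For $d=2$, letting $W\to\infty$ and then $\eta\to0$ gives $2TD^-(\Lambda)\ge1$. For $d\ge3$, \eqref{eq:landau} is impossible because $D^-(\Lambda)<\infty$.

\medskip\noindent\emph{Step 1. Reduction to finitely many measurements at each point.}
Let $\mathcal P_W$ be the space of $L^2$ functions with energies in $[0,W]$. Take $\zeta\in C_0^\infty(-\eta,T+\eta)$ equal to $1$ on $[0,T]$. Put $E_m=2\pi m/T'$ and $g_m(E)=\int\zeta(t)e^{it(E_m-E)}dt$. By Parseval's formula,
\[
O_{[0,T]}(f)\le\frac1{T'}\sum_{m\in\Z}\sum_{\lambda\in\Lambda}|g_m(-\Delta)f(\lambda)|^2 .
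\]
Let $\mathcal J$ be the set of $m$ with $-\eta W\le E_m\le(1+\eta)W$. By \eqref{eq:sob} and the rapid decay of $\hat\zeta$, the terms with $m\notin\mathcal J$ have sum $O(W^{-1})\|f\|^2$ for $f\in\mathcal P_W$. Thus, for large $W$,
\begin{equation}\label{eq:multi}
\|f\|^2\le C\sum_{m\in\mathcal J}\sum_{\lambda\in\Lambda}|g_m(-\Delta)f(\lambda)|^2\qquad(f\in\mathcal P_W).
\end{equation}
The first factor in \eqref{eq:landau} is an upper bound for $\#\mathcal J$.

\medskip\noindent\emph{Step 2. Counting dimensions.}
Fix $W$. Let $Q$ be a cube of side $R$, and let $Q_s$ be the concentric cube of side $R+2s$. Each $g_m(-\Delta)$ is convolution with a Schwartz function. By Cauchy--Schwarz and separation,
\[
\sum_{m\in\mathcal J}\sum_{\lambda\in\Lambda\setminus Q_s}|g_m(-\Delta)f(\lambda)|^2\le C\int_{\R^d\setminus Q}|f|^2+\epsilon(s)\|f\|^2 ,
\]
where $\epsilon(s)\to0$ as $s\to\infty$, uniformly in $Q$. By \eqref{eq:multi}, there are therefore $s,\delta>0$, independent of $Q$, with the following property. If $f\in\mathcal P_W$ satisfies $\int_Q|f|^2\ge(1-\delta)\|f\|^2$, and $g_m(-\Delta)f(\lambda)=0$ for all $m\in\mathcal J$ and $\lambda\in\Lambda\cap Q_s$, then $f=0$.

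Let $\Pi$ be the projection onto $\mathcal P_W$ and $A=\Pi\mathbf 1_Q\Pi$. Then $0\le A\le1$ and $\tr A=v_dW^{d/2}(2\pi)^{-d}R^d$. The convolution kernel of $\Pi$ is square integrable, so $\tr(A-A^2)=o(R^d)$. The eigenvalues of $A$ below $1-\delta$ have sum at most $\delta^{-1}\tr(A-A^2)$. Hence at least $\tr A-o(R^d)$ eigenvalues are at least $1-\delta$. The measurements above are injective on the span of the corresponding eigenfunctions, so
\[
\#\mathcal J\cdot\#(\Lambda\cap Q_s)\ge\tr A-o(R^d),
\]
uniformly in the position of $Q$. This proves \eqref{eq:landau}.
\end{proof}

\section{Applications to controllability and to the heat equation}

In this section $\Lambda=\{\lambda_n\}$ is the set from Theorem \ref{thm:main} (i). For $v\in\ell^2(\Z^2)$, put $Bv=\sum_nv_n\delta(\cdot-\lambda_n)$. By \eqref{eq:sob}, $B$ is bounded from $\ell^2$ to $H^{-2}(\R^2)$.

\begin{theorem}\label{thm:control}
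For $T>0$, $y_0\in L^2(\R^2)$ and $v\in L^2(0,T;\ell^2)$, the solution of
\[
i\partial_ty+\Delta y=Bv,\qquad y(0)=y_0,
\]
belongs to $C([0,T];L^2(\R^2))$. If $T>1/(2N^2)$, then for all $y_0,y_1\in L^2(\R^2)$ there is a control $v$, of norm at most $C(\|y_0\|+\|y_1\|)$, with $y(T)=y_1$. If $T<1/(2N^2)$, the system is not exactly controllable in time $T$.
\end{theorem}

\begin{proof}
The operator $\mathcal O$ is bounded for every $T>0$, by \eqref{eq:adm}. Duhamel's formula reads
\[
e^{-it\Delta}y(t)=y_0-i\mathcal O^*(\mathbf 1_{[0,t]}v),
\]
which gives the continuity. The operator $\mathcal O^*$ is onto if and only if $\mathcal O$ is bounded below, and in that case it has a bounded right inverse. Now apply Theorem \ref{thm:main} (i) and (iii).
\end{proof}

We return to the heat equation. In \cite{WWZ}, the sensors and the control operator depend on the tolerance. Here they are fixed.

\begin{theorem}\label{thm:heat}
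For every $T>0$ there are $C,\beta>0$ such that the following holds for every $\eta\in(0,1)$.

\noindent(i) There is a linear map $\mathcal M_\eta:L^2(T/8,T;\ell^2)\to L^2(\R^2)$, of norm at most $C\eta^{-\beta}$, such that every solution $u(t)=e^{t\Delta}u_0$ with $u_0\in L^2(\R^2)$ satisfies
\[
u(T,\cdot)=\mathcal M_\eta\big(\{u(\cdot,\lambda_n)\}_n\big)+\mathcal R_\eta u_0,\qquad\|\mathcal R_\eta u_0\|\le\eta\|u_0\| .
\]
\noindent(ii) For every $y_0\in L^2(\R^2)$ there is $v\in L^2(0,T;\ell^2)$, of norm at most $C\eta^{-\beta}\|y_0\|$, such that the solution of $\partial_ty-\Delta y=Bv$, $y(0)=y_0$, satisfies $\|y(T)\|\le\eta\|y_0\|$.

Moreover, there is an absolute constant $C_*$ such that one can take $\beta\le C_*/(TN^2)$ when $TN^2\ge C_*$.
\end{theorem}

\begin{proof}
The function $F(z)=(e^{z\Delta}u_0(\lambda_n))_n$ is holomorphic with values in $\ell^2$ for $\operatorname{Re}z>0$. Put
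\[
Y^2=\int_{T/8}^T|F(s)|^2ds,\qquad\Phi(z)=\int_{-T/16}^{T/16}|F(z+s)|^2ds .
\]
Then $\log\Phi$ is subharmonic. By \eqref{eq:sob}, $\Phi\le C\|u_0\|^2$ for $\operatorname{Re}z\ge T/8$. Also $\Phi\le Y^2$ on the segment $S=[T/4,3T/4]$.

Consider the harmonic measure of $S$ in $\{\operatorname{Re}z>T/8\}\setminus S$. Let $\theta\in(0,1)$ be its minimum over the points $T/2+it$ with $|t|\le1/(2N^2)$. The two-constants theorem gives $\Phi\le CY^{2\theta}\|u_0\|^{2-2\theta}$ at these points.

Apply \eqref{eq:frame}, on the time interval $|t|\le1/(2N^2)$ of length $1/N^2$, to the data $u(T/2+s)$. Integrate over $|s|\le T/16$ and use $\|u(T)\|\le\|u(T/2+s)\|$. We obtain
\[
\|u(T)\|\le CY^\theta\|u_0\|^{1-\theta}.
\]
With $\beta=(1-\theta)/\theta$, Young's inequality gives $\|u(T)\|^2\le C^2\eta^{-2\beta}Y^2+\eta^2\|u_0\|^2$. So the map $(C\eta^{-\beta}F,\eta u_0)\mapsto u(T)$ is a contraction on a subspace of $L^2(T/8,T;\ell^2)\oplus L^2(\R^2)$. Extending it to a contraction on the whole space gives (i).

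For (ii), take adjoints in (i). The control $v(t)=-(\mathcal M_\eta^*y_0)(T-t)$, extended by zero for $t>7T/8$, gives $y(T)=\mathcal R_\eta^*y_0$.

Finally, rescale $z$ by $T$. The harmonic measure is then a fixed function, which by reflection is Lipschitz near the midpoint of the slit. We evaluate it within distance $1/(2TN^2)$ of that point. Hence $1-\theta\le C/(TN^2)$ when $TN^2$ is large, with $C$ absolute.
\end{proof}

\section{Appendix}

Besides the standard formula \eqref{eq:mp} for the Marchenko--Pastur law, the proofs use the following three results.

\begin{lemma}[{\cite[Theorem 2]{Taufer}; see also \cite[Theorem 1.2]{LM}}]\label{lem:per}
Let $\mu\ge0$ be a continuous, nonzero, $\Z^2$-periodic function, and let $T>0$. There is $c>0$ such that
\[
\int_0^T\!\!\int\mu\,|e^{it\Delta}f|^2\,dx\,dt\ge c\|f\|^2
\]
on $\R^2$. The same inequality holds, with the same $c$, on every torus $\R^2/L\Z^2$ with $L$ a positive integer.
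\end{lemma}

The cited theorems give the inequality on $\R^2$, after rescaling the period. For a trigonometric polynomial $f$ on the torus, apply it to $\chi(\cdot/R)f$ with $\chi\in C_0^\infty$, divide by $R^2$, and let $R\to\infty$.

\begin{lemma}[{\cite[Theorem 1.1]{Tropp}}]\label{lem:chernoff}
Let $Y_j$ be finitely many independent nonnegative $n\times n$ matrices, with $\|Y_j\|\le\varrho$ and $\E\sum_jY_j\ge cI$. Then
\[
\mathbb P\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le c/2\Big)\le ne^{-c/(8\varrho)} .
\]
\end{lemma}

\begin{lemma}\label{lem:mom}
Let $F$ and $F_j$ be bounded functions of finitely many independent random variables, where $F_j$ does not depend on the $j$th variable. For $q\ge2$, and with $C$ absolute,
\[
\|F-\E F\|_{L^q}\le Cq^2\Big\|\Big(\sum_j|F-F_j|^2\Big)^{1/2}\Big\|_{L^q}.
\]
\end{lemma}

\begin{proof}
This is a crude form of the moment inequalities of \cite{BBLM}. Let $\E_j$ denote conditional expectation on the first $j$ variables. The martingale differences of $F$ are $(\E_j-\E_{j-1})(F-F_j)$. Apply Burkholder's square function inequality \cite{Burkholder}, and then Stein's inequality \cite{Stein}
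\[
\Big\|\Big(\sum_j|\E_jh_j|^2\Big)^{1/2}\Big\|_{L^q}\le Cq\Big\|\Big(\sum_j|h_j|^2\Big)^{1/2}\Big\|_{L^q},
\]
together with its version for $\E_{j-1}$. Each of the two steps costs a factor at most $Cq$.
\end{proof}

\end{document}
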